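# On Gaussian Multiple Access Channels with Mixed Weak–Extremely Strong Interference: When Is Decoding Interference Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two symmetric interfering Gaussian 2-user multiple access channels with powers $P_1,P_2$ and cross gains $h_1,h_2$, where the second cross link is extremely strong or absent. Decoding all interference is known to be optimal if $h_1^2\ge1$. We lower this threshold to
$$\tau(P_2)=\frac{e^{P_2/(1+P_2)}}{1+P_2}<\frac{e}{1+P_2}$$
for the sum capacity, for the region of per-cell sum rates, and for all weighted sum rates that weight the second user of each cell at least as much as the first. A bursty scheme shows that, for the weighted sum rates, this threshold is within a factor $e^{1/(1+P_2)}$ of optimal for every $P_1$, and is the best threshold that does not depend on $P_1$. For $P_1=P_2=P\to\infty$, the threshold for the sum capacity is $(e+o(1))/P$.

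**Index Terms.** Gaussian MAC, sum capacity, weak interference, interference decoding, entropy inequality.

## I. Introduction

The uplink of an isolated cell is a multiple access channel (MAC), and its capacity region is classical [2]. Once a neighboring cell uses the same band, each receiver must decide what to do with signals that are not meant for it.

For the Gaussian interference channel (IC), the known answers depend on the cross gain. Decoding the interferer is optimal if the cross links are at least as strong as the direct links [3], [4]. Treating it as noise achieves the sum capacity if the interference is sufficiently weak [5]–[7]. At the corner point where the interfered user keeps its full rate, even a weak interferer must use a rate that the interfered receiver can decode [8], [9].

Chaaban, Sezgin, Bandemer and Paulraj [1] studied two interfering 2-user MACs (the IMAC). They showed that decoding all interference achieves the capacity region if one cross link is extremely strong and the other is strong, $h_1^2\ge1$. We ask how far the condition $h_1^2\ge1$ can be relaxed.

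Two works are closest to this question. Zhu, Shang, Chen and Poor [10] considered a MAC that interferes with a single link through one weak and one extremely strong cross link. They obtained inner and outer bounds and a boundary point. They also observed that their Gaussian sum rate favors private signaling if $h_1^2(1+P_2)\le1$, and that time sharing can improve it. Pang and Varanasi [11] considered two MACs with one interfering user each, which is the channel left after an extremely strong interferer is removed. They found its capacity region to within a constant gap. Further work on the IMAC concerns treating interference as noise [12], [13] and constant-gap approximations based on alignment [14]. To our knowledge, the exact sum capacity in the weak range treated below was not known.

Assume that the second cross link is extremely strong or absent. We prove that decoding all interference achieves the sum capacity whenever $\tau(P_2)\le h_1^2\le1$. In the same range, it achieves every achievable pair of per-cell sum rates and a family of weighted sum capacities. As $P_2$ grows, this range eventually contains any fixed nonzero weak gain. The power $P_1$ is arbitrary, so the decoded interferer may lie far below the noise floor.

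We then construct a scheme that beats every interference-decoding code slightly below this threshold. For example, let $P_1=P_2=100$. Decoding is sum-rate optimal for $0.026\le h_1^2\le1$ and strictly suboptimal for $0<h_1^2\le0.0257$. For the sum capacity of this channel, the condition of [1] can thus be relaxed by $15.8$ dB but not by $16$ dB.

## II. System Model

We use the symmetric real IMAC of [1],
$$
\begin{aligned}
Y_1&=X_1+X_2+h_1X_3+h_2X_4+Z_1,\\
Y_2&=h_1X_1+h_2X_2+X_3+X_4+Z_2,
\end{aligned}
$$
with independent standard Gaussian noise at each receiver and time. Receiver 1 wants the messages of transmitters 1 and 2, and receiver 2 wants those of transmitters 3 and 4. The messages are independent and uniform. Transmitter $i$ maps its message to a codeword $X_i^n$ with $\mathbb E\|X_i^n\|^2\le nP_i$, where $P_3=P_1>0$ and $P_4=P_2>0$.

The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability. The *cell rates* are
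$$S_1=R_1+R_2,\qquad S_2=R_3+R_4,$$
and the sum capacity is $C_\Sigma=\max_{\mathcal C}(S_1+S_2)$.

Logarithms are natural, $\mathsf h$ denotes differential entropy, and $C(y)=\frac12\log(1+y)$. We abbreviate
$$a=h_1^2P_1,\qquad x=P_2+a,$$
$$A=C(P_2),\quad B=C(x),\quad D=C(P_1+P_2),\quad G=C(P_1+x).$$
Our thresholds are values of the function
$$\tau(y)=\frac{e^{y/(1+y)}}{1+y},\qquad y\ge0 .$$
Since $(\log\tau)'(y)=-y/(1+y)^2$, it decreases from $\tau(0)=1$ to $0$.

## III. Main Results

We first name the region that appears in [1, Theorem 1].

**Definition 1.** Let $\mathcal R$ be the set of nonnegative rate tuples that satisfy
$$
\begin{gathered}
R_1\le C(P_1),\qquad R_2\le A,\qquad R_3\le C(a),\\
R_1+R_2\le D,\qquad R_2+R_3\le B,\qquad R_1+R_3\le C(P_1+a),\\
R_1+R_2+R_3\le G,
\end{gathered}\tag{1}
$$
and the same inequalities with $(R_1,R_2)$ and $(R_3,R_4)$ exchanged.

The inequalities (1) describe the MAC from transmitters 1, 2, 3 to receiver 1. By the MAC converse [2], any reliable scheme in which receiver 1 also decodes user 3, and receiver 2 also decodes user 1, has its rates in $\mathcal R$.

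The outer bounds rest on the following lemma. Its proof differentiates entropy along a path, in the manner of Stam [15], and uses the monotonicity of the conditional mean in Gaussian noise [16].

**Lemma 1.** *Let $X,W,Z$ be independent random vectors in $\mathbb R^n$, where $X$ and $W$ have finite supports and $Z\sim\mathcal N(0,I_n)$. If $y>0$, $\mathbb E\|W\|^2\le ny$ and $b^2\ge\tau(y)$, then*
$$\mathsf h(X+W+Z)\le \mathsf h(bX+Z)+nC(y).\tag{2}$$

*Proof.* For $0\le t<1$, let
$$Y_t=X+\sqrt{te^t}\,W+\sqrt{(1-t)e^t}\,Z .$$
We first show that, whatever the power of $W$,
$$\mathsf h(Y_t)\le \mathsf h(X+Z)+\frac t2\,\mathbb E\|W\|^2 .\tag{3}$$

Fix $t\in(0,1)$ and put
$$\alpha=te^t,\quad s=(1-t)e^t,\quad V=\sqrt\alpha\,W,\quad N=\sqrt s\,Z,\quad U=X+N .$$
Thus $Y=Y_t=U+V$. Let $f_t$ be the density of $Y$, and define
$$\xi=-\nabla\log f_t(Y),\qquad J=\mathbb E\|\xi\|^2,\qquad c=\mathbb E\langle\xi,V\rangle .$$
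A hat denotes conditional expectation given $Y$. Differentiating the Gaussian kernel gives $\hat N=s\xi$.

*Step 1: the derivative.* The density $f_t$ is a finite mixture of Gaussians with common covariance $sI_n$. Hence $\log f_t$, $\partial_t\log f_t$ and $\nabla\log f_t$ grow at most quadratically, locally uniformly in $t\in(0,1)$. We may therefore differentiate $\mathsf h(Y_t)=-\mathbb E\log f_t(Y_t)$ under the expectation. The term $\mathbb E[(\partial_t\log f_t)(Y_t)]$ vanishes because $f_t$ integrates to one. Moreover,
$$\frac{dY_t}{dt}=\frac{s+2\alpha}{2\alpha}\,V-\frac{\alpha}{2s}\,N .$$
Since $\mathbb E\langle\xi,N\rangle=sJ$, we obtain
$$\frac{d}{dt}\mathsf h(Y_t)=\frac{(s+2\alpha)c-\alpha^2J}{2\alpha}.\tag{4}$$

*Step 2: a correlation inequality.* Consider the bilinear form
$$\Gamma(F,F')=\mathbb E\langle F-\hat F,\,F'-\hat F'\rangle .$$
Let $g(u)=\mathbb E[X\mid U=u]$. Direct differentiation shows that its Jacobian is $\operatorname{Cov}(X\mid U=u)/s$, which is positive semidefinite. Therefore $\langle g(u)-g(u'),u-u'\rangle\ge0$ for all $u,u'$.

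Since $V$ is independent of $(X,U)$, we have $\mathbb E[X\mid U,Y]=g(U)$. Let $U'$ be a conditionally independent copy of $U$ given $Y$. Then
$$\Gamma(X,U)=\mathbb E\langle g(U),U-\hat U\rangle=\tfrac12\,\mathbb E\langle g(U)-g(U'),U-U'\rangle\ge0 .$$
As $U+V=Y$, it follows that $\Gamma(X,V)=-\Gamma(X,U)\le0$. Also,
$$\Gamma(N,V)=\mathbb E\langle N,V\rangle-\mathbb E\langle\hat N,V\rangle=-sc .$$
Inserting both facts into $\Gamma(X+N+V,V)=0$ gives
$$sc\le\Gamma(V,V)=\alpha\,\mathbb E\|W\|^2-\mathbb E\|\hat V\|^2 .\tag{5}$$

*Step 3: integration.* Expanding $\mathbb E\|\hat V-\alpha\xi\|^2\ge0$ gives
$$2\alpha c-\alpha^2J\le\mathbb E\|\hat V\|^2 .$$
Adding this to (5) shows that (4) is at most $\frac12\mathbb E\|W\|^2$. The entropy $\mathsf h(Y_t)$ is continuous at $t=0$ by dominated convergence, so (3) follows.

Now take $t=y/(1+y)$ and write $\tau=\tau(y)$, so that $(1-t)e^t=te^t/y=\tau$. Applying (3) to $\sqrt\tau X$ and $W/\sqrt y$ yields
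$$\mathsf h(X+W+Z)+\frac n2\log\tau\le \mathsf h(\sqrt\tau X+Z)+\frac{nt}2 .$$
Since $t-\log\tau=\log(1+y)$, this is (2) for $b=\sqrt\tau$. Finally, $\mathsf h(bX+Z)=\mathsf h(Z)+I(X;bX+Z)$ is a nondecreasing function of $|b|$ by data processing. ∎

**Lemma 2.** *Let $h_1,h_2$ be arbitrary. For every $(R_1,\dots,R_4)\in\mathcal C$ there are numbers $r_1,r_3$ with $0\le r_i\le\min\{R_i,C(a)\}$ such that*
$$S_1\le D,\qquad S_2\le D,\tag{6}$$
$$S_1+r_3\le G,\qquad S_2+r_1\le G.\tag{7}$$
*If $h_1^2\ge\tau(x)$, the same numbers also satisfy*
$$S_1-r_1+r_3\le B,\qquad S_2-r_3+r_1\le B.\tag{8}$$
*If $h_1^2\ge\tau(P_2)$, they satisfy (8) and*
$$S_1-r_1\le A,\qquad S_2-r_3\le A.\tag{9}$$

*Proof.* Take a sequence of codes with vanishing error probability, and omit the superscript $n$. The inputs are independent and finitely supported. We may center them, since this changes no entropy and increases no power. For $i=1,3$, define
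$$nr_i=I(X_i;h_1X_i+Z)=\mathsf h(h_1X_i+Z)-\mathsf h(Z).$$
Then $0\le r_i\le C(a)$ and $r_i\le R_i+o(1)$.

Reveal $X_4$ to receiver 1. Fano's inequality gives
$$nS_1-o(n)\le \mathsf h(X_1+X_2+h_1X_3+Z)-\mathsf h(Z)-nr_3 .$$
Bounding the first entropy by its Gaussian maximum gives the first inequality in (7). Bounding it by Lemma 1, with $X=X_1$, $W=X_2+h_1X_3$, $y=x$ and $b=h_1$, gives the first inequality in (8).

Next, reveal both $X_3$ and $X_4$ to receiver 1. Then
$$nS_1-o(n)\le \mathsf h(X_1+X_2+Z)-\mathsf h(Z).$$
The Gaussian maximum gives the first inequality in (6). Lemma 1 with $W=X_2$ and $y=P_2$ gives the first inequality in (9). Note that $\tau(P_2)\ge\tau(x)$.

Receiver 2 is treated in the same way. Passing to a subsequence along which $(r_1,r_3)$ converges proves the claim for achievable tuples. A further limit extends it to $\mathcal C$. ∎

### A. Weighted sum rates with mixed weak–extremely strong interference

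**Definition 2.** The IMAC has *mixed weak–extremely strong interference* (MWES) if $0<h_1^2\le1$ and
$$h_2^2\ge1+P_1+P_2+h_1^2P_1\qquad\text{or}\qquad h_2=0.\tag{10}$$

The inequality in (10) is the extremely strong condition of [1]. We include $h_2=0$ because the same proofs apply.

Under MWES, the scheme of [1] achieves $\mathcal R$. All transmitters use Gaussian codebooks. If $h_2\ne0$, receiver 1 first decodes and subtracts $X_4$, which is possible because
$$R_4\le C(P_2)\le C\!\left(\frac{h_2^2P_2}{1+P_1+P_2+a}\right).$$
It then decodes users 1, 2, 3 jointly. Receiver 2 acts symmetrically.

For $h_1^2<1$ the equality $\mathcal C=\mathcal R$ is false, since $(C(P_1),0,0,0)$ is achievable and lies outside $\mathcal R$. The next theorem shows that other schemes can only redistribute rate inside a cell.

**Theorem 1.** *Let the IMAC have MWES with $h_1^2\ge\tau(P_2)$. For every $R\in\mathcal C$ there is an $R'\in\mathcal R$ with the same cell rates and with $R_2'\ge R_2$, $R_4'\ge R_4$. Consequently,*
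$$\max_{\mathcal C}\sum_{i=1}^4\mu_iR_i=\max_{\mathcal R}\sum_{i=1}^4\mu_iR_i\qquad\text{for all }0\le\mu_1\le\mu_2,\ \ 0\le\mu_3\le\mu_4 .\tag{11}$$

Informally, any rate that user 1 hides from the other cell can be carried by user 2 instead. As $P_2\to0$ this option disappears, and the threshold returns to the classical value 1.

The proof uses the following fact about the inequalities of Lemma 2.

**Lemma 3.** *Let $h_1^2\le1$. Suppose that numbers $S_1,S_2,r_1,r_3$ satisfy (6)–(9) and*
$$0\le r_1\le\min\{S_1,C(a)\},\qquad 0\le r_3\le\min\{S_2,C(a)\}.$$
*Then $(r,\,S_1-r,\,r_3,\,S_2-r_3)\in\mathcal R$ for some $r\in[0,r_1]$.*

*Proof.* Let $r=\max\{0,\,S_1-A,\,S_1+r_3-B\}$. Then $r\le r_1$, and (6)–(9) remain true with $r$ in place of $r_1$. Together with $r,r_3\le C(a)\le C(P_1)$, they give every inequality of Definition 1 except
$$r+r_3\le C(P_1+a).\tag{12}$$
We check (12) for each possible value of $r$.

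- If $r=0$, it follows from $r_3\le C(a)$.
- If $r=S_1-A$, then (7) gives $r+r_3\le G-A\le C(P_1+a)$.
- If $r=S_1+r_3-B$, then (7) gives $r\le G-B\le C(P_1+a)-C(a)$, and we add $r_3\le C(a)$. ∎

*Proof of Theorem 1.* Take $r_1,r_3$ from Lemma 2, and let $R'$ be the tuple given by Lemma 3. Its cell rates are $S_1,S_2$. Since $r\le R_1$ and $r_3\le R_3$, we have $R_2'\ge R_2$ and $R_4'\ge R_4$. The weighted sum equals
$$\mu_1S_1+(\mu_2-\mu_1)R_2+\mu_3S_2+(\mu_4-\mu_3)R_4 ,$$
so it does not decrease when $R$ is replaced by $R'$. Since $\mathcal R\subseteq\mathcal C$, (11) follows. ∎

### B. Cell rates and sum capacity

For every $h_1^2\le1$, the largest sum rate in $\mathcal R$ is
$$R_{\rm dec}=\min\{A+G,\ 2B\}.\tag{13}$$
For the upper bound, write the sum rate as $R_2+(R_1+R_3+R_4)$ and as $(R_2+R_3)+(R_1+R_4)$. To attain it, take $R_2=R_4=A$ and $R_1=R_3=R_{\rm dec}/2-A$. These rates satisfy $R_1=R_3\le B-A\le D-A$ and $R_1+R_3\le G-A$. Each receiver can therefore decode users 1 and 3 first, treating the second user of its own cell as noise.

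A direct calculation shows that $2B\le A+G$ if and only if
$$h_1^2(1+x)\le1+P_2,\tag{14}$$
and that the two inequalities are strict together.

**Theorem 2.** *Let the IMAC have MWES.*

*(a) If $h_1^2\ge\tau(P_2)$, the cell rates of the tuples in $\mathcal C$ are exactly the nonnegative pairs with*
$$
\begin{aligned}
S_1,\ S_2&\le D,\\
S_1+S_2&\le\min\{A+G,\ 2B\},\\
2S_1+S_2,\ \ S_1+2S_2&\le A+B+G .
\end{aligned}\tag{15}
$$
*The sum capacity is*
$$C_\Sigma=\min\Big\{\tfrac12\log\big[(1+P_2)(1+P_1+P_2+h_1^2P_1)\big],\ \log(1+P_2+h_1^2P_1)\Big\}.\tag{16}$$

*(b) If (14) holds, then $C_\Sigma=R_{\rm dec}=2B$ already for $h_1^2\ge\tau(x)$.*

The region (15) has the form that El Gamal and Costa found for a class of deterministic ICs [17]. Here user 1 plays the role of the common message and user 2 that of the private message.

*Proof.* (a) By Theorem 1, it suffices to find the cell rates of $\mathcal R$. In particular, (16) follows from (13). The inequalities (15) hold on $\mathcal R$ by (1), (13) and the decomposition
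$$2S_1+S_2=R_2+(R_1+R_4)+(R_1+R_2+R_3),$$
together with their mirror images.

Conversely, let $(S_1,S_2)$ satisfy (15), and set
$$
\begin{aligned}
r_1&=\max\{0,\ S_1-A,\ S_1+S_2-A-B\},\\
r_3&=\max\{0,\ S_2-A,\ S_1+S_2-A-B\}.
\end{aligned}
$$
We verify the hypotheses of Lemma 3 for the first cell; the second is symmetric. Conditions (6) and (9) are immediate. The number $S_1+r_3$ is one of
$$S_1,\qquad S_1+S_2-A,\qquad 2S_1+S_2-A-B .$$
Each is at most $G$ by (15), which gives (7). After subtracting $B$, they are at most $S_1-A$, $S_1+S_2-A-B$ and $S_1-A$, respectively, because $A\le B$ and $S_1+S_2\le2B$. This gives (8).

Next, $h_1^2\ge\tau(P_2)$ implies $h_1^2(1+P_2)\ge1$, which is equivalent to $D\le A+C(a)$. Since $B\le D$, we get $r_1\le D-A\le C(a)$. Also $S_2\le A+C(a)\le A+B$, so $r_1\le S_1$. Lemma 3 now provides a tuple in $\mathcal R$ with cell rates $(S_1,S_2)$.

(b) Adding the two inequalities in (8) gives $C_\Sigma\le2B$. Under (14), this equals (13). ∎

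We record two consequences for the other results of [1].

*Remark 1.* For $h_2=0$, the genie-aided bound of [1, Theorem 4] is the minimum, over $\eta^2\le1-\rho^2$, of
$$\log\left(1+\frac a{\eta^2}+P_2\,\frac{1+a/\eta^2}{1-\rho^2+a}+\frac{P_1(\eta-\rho h_1)^2}{\eta^2(1-\rho^2+a)}\right).$$
The second and third terms are at least $a$ and $P_2$. The second equals $a$ only if $\eta^2=1$ and $\rho=0$, and then the last term is positive. The bound thus exceeds $2B$. So for $h_2=0$ it is not tight anywhere in the range of Theorem 2.

*Remark 2.* Theorem 3 of [1] states that $C_\Sigma=\log(1+P_1+P_2)$ whenever $h_1^2P_1+h_2^2P_2\ge(P_1+P_2)(1+P_1+P_2)$. This statement needs an additional condition on the individual gains. For $P_1=P_2=h_1=1$ and $h_2^2=5$ its hypothesis holds, but (16) gives $C_\Sigma=\frac12\log8<\log3$. The same value follows from [1, Theorem 1].

### C. A lower bound that limits further improvement

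We now let user 1 send occasional high-power bursts that only receiver 1 decodes. Related time sharing appears in Costa's scheme for the Z-interference channel [18]. The first-order calculation below parallels the one of Costa and Nair near its corner point [19].

**Theorem 3.** *Let $0<h_1^2\le1$, and let $h_2=0$ or $h_2^2>1+P_1+P_2+h_1^2P_1$. Put*
$$\kappa=\exp\left(-\frac{1-h_1^2}{1+x}\right).$$

*(a) If $h_1^2<\kappa\,\tau(P_2)$, then*
$$\max_{\mathcal C}\,(R_1+R_2+R_4)>A+B\ge\max_{\mathcal R}\,(R_1+R_2+R_4).$$
*Hence (11) fails for $\mu=(1,1,0,1)$.*

*(b) If $h_1^2<\kappa\,\tau(x)$ and (14) is strict, then $C_\Sigma>R_{\rm dec}$.*

The thresholds in (a) and (b) differ from those of Theorem 1 and Theorem 2(b) only by the factor $\kappa$.

*Proof.* Let $Q=(1+x)/h_1^2-1$, and let $\epsilon>0$ be small. During a fraction $\epsilon$ of the time, only transmitter 1 is active. It uses power $Q$ and sends at rate $C(Q)$ to receiver 1.

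During the remaining time, the powers are
$$\tilde P_1=\frac{P_1-\epsilon Q}{1-\epsilon},\qquad \tilde P_2=\tilde P_4=\frac{P_2}{1-\epsilon},\qquad \tilde P_3=\begin{cases}0&\text{in case (a)},\\ P_1/(1-\epsilon)&\text{in case (b)}.\end{cases}$$
All average power constraints are met. In this phase the transmitters use Gaussian codebooks with rates approaching
$$\tilde R_2=\tilde R_4=C(\tilde P_2),\qquad \tilde R_i=C\!\left(\frac{h_1^2\tilde P_i}{1+\tilde P_2}\right),\quad i=1,3 .$$
Each receiver proceeds in three stages.

1. If $h_2\neq0$, it decodes and removes the extremely strong interferer. This is possible for small $\epsilon$ because the inequality on $h_2^2$ is strict.
2. It decodes users 1 and 3 jointly, treating the second user of its own cell as noise. The individual rate constraints hold because $h_1^2\le1$. In case (a) there is no further constraint. In case (b) the sum constraint at $\epsilon=0$ reads $2(B-A)\le G-A$. It is strict by assumption, so it holds for small $\epsilon$.
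3. It decodes the second user of its own cell without interference.

Let $y=P_2$ in case (a) and $y=x$ in case (b). Grouping user 2 with user 3, and user 1 with user 4, the total rate is
$$\Phi(\epsilon)=\epsilon\,C(Q)+(1-\epsilon)\left[C\!\left(\frac y{1-\epsilon}\right)+C\!\left(\frac{x-\epsilon h_1^2Q}{1-\epsilon}\right)\right].$$
We have $\Phi(0)=C(y)+B$ and
$$
\begin{aligned}
2\Phi'(0)&=\log\frac{1+Q}{(1+x)(1+y)}+\frac y{1+y}+\frac{x-h_1^2Q}{1+x}\\
&=\log\frac{\tau(y)}{h_1^2}-\frac{1-h_1^2}{1+x}
=\log\frac{\kappa\,\tau(y)}{h_1^2}>0 .
\end{aligned}
$$
Hence $\Phi(\epsilon)>C(y)+B$ for small $\epsilon$.

In case (a), user 3 is silent, so $R_1+R_2+R_4>A+B$. On $\mathcal R$, however, $R_2\le A$ and $R_1+R_4\le B$. In case (b), the sum rate exceeds $2B=R_{\rm dec}$. ∎

**Corollary 1.** *Consider channels with $0<h_1^2\le1$ and with $h_2$ as in Theorem 3.*

*(i) For all $P_1,P_2$, statement (11) holds if $h_1^2\ge\tau(P_2)$ and fails if $h_1^2\le e^{-1/(1+P_2)}\tau(P_2)$.*

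*(ii) For fixed $P_2$ and $h_1$, statement (11) holds for every $P_1$ if and only if $h_1^2\ge\tau(P_2)$.*

*(iii) Let $P_1=P_2=P$. Then $C_\Sigma=R_{\rm dec}$ if $h_1^2\ge e/P$. For each $\gamma<e$ and all sufficiently large $P$, we have $C_\Sigma>R_{\rm dec}$ whenever $h_1^2\le\gamma/P$.*

*Proof.* The optimality claims follow from Theorems 1 and 2, using $\tau(P)<e/P$ in (iii). The failure claims follow from Theorem 3. For (i), note that $\kappa>e^{-1/(1+P_2)}$. For (ii), note that $\kappa\to1$ as $P_1\to\infty$. For (iii), if $h_1^2\le\gamma/P$, then
$$h_1^2(1+x)\le\frac{\gamma(1+P+\gamma)}P\to\gamma,\qquad \kappa\,\tau(x)(1+x)\ge e^{(P-1)/(P+1)}\to e .$$
Both hypotheses of Theorem 3(b) therefore hold for large $P$. ∎

For the example in the introduction, let $P_1=P_2=100$ and let $h_2$ be as in Theorem 3. At $h_1^2=0.026$,
$$h_1^2(1+x)=2.6936>2.6922>e^{x/(1+x)} .$$
Thus Theorem 2(b) applies for $0.026\le h_1^2\le\tau(100)$, and Theorem 2(a) applies from there up to $h_1^2=1$. For $0<h_1^2\le0.0257$,
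$$h_1^2(1+x)<2.662<e^{99/101},$$
so Theorem 3(b) applies.

## IV. Conclusion

We studied the symmetric IMAC whose second cross link is extremely strong or absent. Decoding all interference achieves the sum capacity, all cell rates and the weighted sum capacities in (11) down to $h_1^2=\tau(P_2)$. For (11), no smaller threshold is valid for all $P_1$. For the sum capacity at equal powers $P$, the threshold is asymptotic to $e/P$.

Two questions remain open. The first is the exact threshold for (11) at finite $P_1$, which we locate to within a factor $e^{1/(1+P_2)}$. The second is the full four-dimensional capacity region for $h_1^2<1$, whose section $R_2=R_4=0$ is the capacity region of the weak Gaussian IC.
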